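# One Inferentially-Private Signal for Every Decision Maker

Claude

*Autonomous unpublished manuscript*

## Abstract

A data holder releases a signal about a state while guaranteeing $\varepsilon$-inferential privacy for a correlated secret with finitely many values. When the state and the secret are both binary, one mechanism is known to be optimal for all decision makers. For larger secrets, known optimal mechanisms are fitted to a given utility function. We ask what fraction of her best private value of information every decision maker can obtain from one common signal with the same $\varepsilon$.

For a binary state, any $\varepsilon>0$ and any number $n\ge3$ of secret values, the worst-case answer over priors is exactly
$$\min\left\{\frac{e^\varepsilon}{2e^\varepsilon-1},\ \frac{e^\varepsilon+1}{e^\varepsilon+2}\right\}>\frac12 .$$
It is attained by a closed-form mechanism that needs only the law of the state given the secret. For a finitely supported real state and decisions that depend on the posterior mean under a common prior, we guarantee a fraction $1/\big((1+e^{-\varepsilon})(1+2\varepsilon)\big)$, however many states and secrets there are. We prove that the worst-case fraction in this setting is $(1+o(1))/(2\varepsilon)$ as $\varepsilon\to\infty$.

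## 1 Introduction

A public report has many readers. When a firm announces whether a quarter went well, a cautious lender reacts only to nearly conclusive news, while a speculator reacts to a slight change in the odds. If the announcement must also conceal the firm's strategy, these readers may disagree about how it should be designed. The firm cannot simply publish one report for each of them, because private reports can jointly reveal the strategy.

Wang, Zheng, Lin, Fanti and Wu (2024) model this kind of disclosure with a binary state $Y$, a finite secret $S$, and a signal $T$ that is $\varepsilon$-inferentially private about $S$. For a binary secret they show that the readers never disagree: one information structure maximizes every convex utility. For more secrets they give a family of linear programs that takes the utility function as input. This leaves a question for a data holder who does not know her audience. *How well can one private signal serve all decision makers, when each compares it with the private signal designed for her alone?*

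We call an $\varepsilon$-private signal *$\alpha$-universal* if it gives every decision maker at least a fraction $\alpha$ of the largest value of information that any $\varepsilon$-private signal could give her.

Our main results, for $\varepsilon>0$ and a finite secret, are:

1. **A closed-form mechanism for binary states.** The *notch mechanism* is $\gamma(\varepsilon)$-universal for every prior, where
$$\gamma(\varepsilon)=\min\left\{\frac{e^\varepsilon}{2e^\varepsilon-1},\ \frac{e^\varepsilon+1}{e^\varepsilon+2}\right\}$$
(Thm. 4.1). It has at most $3|\mathcal S|+1$ outputs and does not use the marginal law of $S$. The guarantee also covers decision makers who hold a different prior on the support of the true one.

2. **Optimality of the constant.** For every $\varepsilon>0$, no larger constant holds for all priors, even with three secrets (Thm. 4.2). Thus the worst-case ratio drops from $1$ to $\gamma(\varepsilon)$ when a third secret value is added, and further values cost nothing. The function $\gamma$ starts at $2/3$, peaks at about $0.724$ when $e^\varepsilon$ is the golden ratio, and then decreases to $1/2$.

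3. **Asymptotically tight bounds for real-valued states.** Let $Y$ take finitely many real values, and let decisions depend on its posterior mean under a common prior. The worst-case ratio $R(\varepsilon)$ over all such priors satisfies
$$2\varepsilon-2\ln(2\varepsilon)\ \le\ \frac1{R(\varepsilon)}\ \le\ (1+e^{-\varepsilon})(1+2\varepsilon),$$
where the left inequality is for $\varepsilon\ge1/2$ (Thms. 5.1 and 5.2).

**Related work.** Inferential privacy is studied by Ghosh and Kleinberg (2016). At $\varepsilon=0$, a signal that is optimal for everyone exists. This was shown by He, Sandomirskiy and Tamuz (2022) for binary states, and by Strack and Yang (2024) for posterior means of real states. Both of our mechanisms modify their quantile signal. For $\varepsilon>0$, Xu and Zhao (2025a,b) characterize the Blackwell-undominated signals under inferential and more general constraints. Our question is how far one signal must fall short of all the others simultaneously.

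Universal optimality in differential privacy was introduced by Ghosh, Roughgarden and Sundararajan (2009), and its limits were shown by Brenner and Nissim (2014). The closest work on approximate universality is Zhang (2026), whose value-of-information ratio we adopt. There the state is the secret itself and has $K$ values, and tasks may have different priors. The optimal ratio is $1/(2^{K-1}-1)$ over all tasks and $1/(K-1)$ over ordered two-action tasks. Our mechanisms also observe a state that is only correlated with the secret, and our ratios do not decay with the number of secrets. Taking $Y=S$ in Thm. 5.1 gives a bound independent of $K$ in the locally private model too, for a known prior and posterior-mean tasks.

Mechanisms with two density levels are familiar from Kairouz, Oh and Viswanath (2016). The notch mechanism resembles the square wave mechanism of Li et al. (2020), with two differences. Its window has *low* density, and the side of $\mathbb P(Y=1\mid S)$ on which the output falls is determined by $Y$.

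**Relation to Wang et al. (2024).** We use their model and their picture of an information structure as a table of wide and narrow cells. Our proofs do not rely on their characterization of Blackwell optimality. They leave open a closed-form Blackwell-optimal mechanism for non-binary secrets. We give a closed form that is optimal in a different sense: it has the best worst-case guarantee over all audiences.

## 2 Problem Formulation

The secret $S$ takes values in a finite set $\mathcal S$, with $p_s=\mathbb P(S=s)>0$. The state $Y$ takes finitely many real values and has mean $\pi$. The prior $\mathbb P(S,Y)$ is known. A *mechanism* is a kernel $\mathbb P(T\mid S,Y)$, and we call its output $T$ a *signal*. Throughout,
$$\varepsilon>0,\qquad \lambda=e^\varepsilon,\qquad \delta=\frac1{\lambda+1}.$$

### 2.1 Privacy Metric

**Definition 2.1 (Inferential privacy).** A signal $T$ is *$\varepsilon$-IP* if $\mathbb P(E\mid S=s)\le\lambda\,\mathbb P(E\mid S=s')$ for all $s,s'\in\mathcal S$ and all events $E$ determined by $T$.

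### 2.2 Utility and Universality

Let $X=\mathbb E[Y\mid T]$. A decision maker is described by a continuous convex function $u$ on the convex hull of the values of $Y$. Her *value of information* and her *tailored value* are
$$V_u(T)=\mathbb E\,u(X)-u(\pi),\qquad V_u^*=\sup_{T'\ \varepsilon\text{-IP}}V_u(T').$$
For $Y\in\{0,1\}$ this includes every decision problem with finitely many actions and payoffs depending on the action and $Y$. For real $Y$ it includes those whose payoffs are affine in $Y$, as well as estimation under squared loss.

**Definition 2.2 (Universality).** Let $\alpha\in[0,1]$. An $\varepsilon$-IP signal is *$\alpha$-universal* if $V_u(T)\ge\alpha V_u^*$ for every such $u$. We write $\alpha(\mathbb P,\varepsilon)$ for the supremum of the $\alpha$ for which such a signal exists.

For a binary state, a $1$-universal signal is one that Blackwell dominates every $\varepsilon$-IP signal (Blackwell, 1953).

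A *threshold decision maker* has $u(x)=(x-\theta)^+$. We write $V_\theta$ and $V_\theta^*$ for her values, so that
$$V_\theta(T)=\begin{cases}\mathbb E(X-\theta)^+,&\theta\ge\pi,\\ \mathbb E(\theta-X)^+,&\theta<\pi.\end{cases}$$
The following reduction is classical.

**Lemma 2.1.** An $\varepsilon$-IP signal is $\alpha$-universal if and only if $V_\theta(T)\ge\alpha V^*_\theta$ for every $\theta$.

*Proof.* Necessity is immediate. For sufficiency, let $\nu$ be the second-derivative measure of $u$ on the interior of its domain. Expanding $u$ around $\pi$ gives $V_u(T')=\int V_\theta(T')\,d\nu(\theta)$ for every signal $T'$. Hence $V_u(T)\ge\alpha\int V_\theta^*\,d\nu\ge\alpha V_u^*$. ∎

## 3 Geometric Visualization of Information Structures

Draw one row of unit length for each secret, and list the values of $Y$ along it in decreasing order. Formally, let $Q_s$ be the decreasing quantile function of $Y$ given $S=s$. Given $(S,Y)$, draw $U$ uniformly from $\{z\in[0,1]:Q_S(z)=Y\}$. Then $U$ is uniform and independent of $S$, and $Y=Q_S(U)$. Cutting each row into labelled pieces and reporting the label of the piece containing $U$ defines a mechanism.

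The *width vector* of an event $E$ is $(\mathbb P(E\mid S=s))_{s\in\mathcal S}$. Privacy says that the width vector of every event determined by $T$ lies in the convex cone
$$\mathcal K=\{x\in\mathbb R_{\ge0}^{\mathcal S}:\ \max_s x_s\le\lambda\min_s x_s\}.$$
The same holds for the complementary event, so the width vector lies in the polytope
$$\mathcal F=\{F:\ F\in\mathcal K,\ \mathbf 1-F\in\mathcal K\}.$$
Define
$$W_\theta(F)=\sum_s p_s\int_0^{F_s}\big(Q_s(z)-\theta\big)\,dz,\qquad C(\theta)=\max_{F\in\mathcal F}W_\theta(F).$$

**Lemma 3.1.**

(a) $\mathcal F$ is closed under coordinatewise minimum and maximum.

(b) If $F\in\mathcal K$ and $\max_sF_s\le\lambda\delta$, then $F\in\mathcal F$.

(c) For $F\in\mathcal F$, the indicator of $\{U\le F_S\}$ is $\varepsilon$-IP. Moreover, $V_\theta^*=C(\theta)-(\pi-\theta)^+$.

*Proof.* (a) The inequalities $x_s\le\lambda x_{s'}$ are preserved by minima and maxima, and $F\mapsto\mathbf 1-F$ exchanges the two operations.

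(b) Let $b=\max_sF_s$. Then $\max_s(1-F_s)\le1-b/\lambda$, and $1-b/\lambda\le\lambda(1-b)$ is equivalent to $b\le\lambda\delta$.

(c) The first claim is the definition of $\mathcal F$. For the second, $\mathbb E(X-\theta)^+$ is the maximum of $\mathbb E[(Y-\theta)\mathbf 1_E]$ over events $E$ determined by $T$. An event with width vector $F$ gives at most $W_\theta(F)$, and $\{U\le F_S\}$ gives exactly $W_\theta(F)$. ∎

We call $\{U\le F_S\}$ the *test* with widths $F$. Each threshold decision maker is best served by a test. The difficulty is that the difference between two optimal width vectors need not lie in $\mathcal K$, so the two tests cannot in general be released together.

## 4 Mechanism Design with Binary State

In this section $Y\in\{0,1\}$ and $q_s=\mathbb P(Y=1\mid S=s)$. Set
$$\gamma=\min\left\{\frac{\lambda}{2\lambda-1},\frac{\lambda+1}{\lambda+2}\right\},\qquad \rho=1-\gamma+\frac\gamma\lambda,\qquad w=\frac{1-\gamma}{\rho}\in(0,1).$$
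The two terms in the minimum give, respectively,
$$\rho\ge\gamma\qquad\text{and}\qquad\gamma\delta\le1-\gamma. \tag{1}$$
We also record that $\lambda\rho=1+(\lambda-1)(1-\gamma)$.

### 4.1 The notch mechanism

**Definition 4.1 (Notch mechanism).** For each secret $s$, define a density on $[0,1]$ by
$$f_s(t)=\begin{cases}\rho,& (1-w)q_s\le t\le(1-w)q_s+w,\\ \lambda\rho,&\text{otherwise.}\end{cases}$$
If $Y=1$, draw $T$ from $f_S$ conditioned on $[0,q_S]$. If $Y=0$, draw $T$ from $f_S$ conditioned on $(q_S,1]$.

Since $\rho w=1-\gamma$ and $\lambda\rho(1-w)=\gamma$, the function $f_s$ has total mass $1$, and its mass on $[0,q_s]$ is $q_s$. Hence $T$ has density $f_s$ given $S=s$. This density takes only the values $\rho$ and $\lambda\rho$, so $T$ is $\varepsilon$-IP. Its distribution function is
$$F_s(t)=\operatorname{clip}\big(\rho t+(1-\rho)q_s;\ \ 1-\lambda\rho(1-t),\ \ \lambda\rho t\big), \tag{2}$$
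where $\operatorname{clip}(x;l,h)$ is the point of $[l,h]$ nearest to $x$.

The points $q_s$ and the endpoints of the notches cut $[0,1]$ into at most $3|\mathcal S|+1$ intervals. All likelihoods are constant on each interval, so reporting only the interval loses no information.

For example, $\varepsilon=\ln2$ gives $\gamma=\rho=2/3$ and $w=1/2$. Table 1 shows the resulting structure for three secrets.

| | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ | $t_6$ | $t_7$ | $t_8$ |
|---|---|---|---|---|---|---|---|---|
| $q_s=3/4$ | **2** | **2** | **2** | **1** | **1** | **1** | 1 | 2 |
| $q_s=1/2$ | **2** | **2** | **1** | **1** | 1 | 1 | 2 | 2 |
| $q_s=1/4$ | **2** | **1** | 1 | 1 | 1 | 2 | 2 | 2 |

*Table 1: Cell widths $\mathbb P(T=t\mid S=s)$ in units of $1/12$. Bold cells have $Y=1$ and the others have $Y=0$. Each row is narrow around the point where the state switches.*

### 4.2 Utility guarantee

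The main step compares the tests $\{T\le t\}$ with all private tests, under arbitrary weights.

**Lemma 4.1.** Let $A_s,B_s\ge0$ and define
$$J(F)=\sum_s\Big[A_s\min(F_s,q_s)-B_s(F_s-q_s)^+\Big].$$
Then some $t\in[0,1]$ satisfies $J(F(t))\ge\gamma\max_{F\in\mathcal F}J(F)$, where $F(t)$ is given by (2).

The proof is in App. A. Up to clipping, an optimal test stops each row at $q_s$. When its widths are small, we imitate it row by row at scale $\gamma$. When they are large, some rows incur extra false positives and others gain extra true positives. The first-order condition of the optimal test shows that the gains pay for the losses.

**Theorem 4.1.** For every prior with a binary state, the notch mechanism is $\gamma(\varepsilon)$-universal. The inequality $V_u(T)\ge\gamma V_u^*$ remains true if both values are computed under any prior $\mathbb P'$ supported within the support of $\mathbb P(S,Y)$, with privacy still defined by $\mathbb P$.

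*Proof.* We prove the second statement, which contains the first. Let $\pi'=\mathbb P'(Y=1)$ and $\theta\in[\pi',1]$. With the convention $0/0=0$, put
$$A_s=\frac{(1-\theta)\,\mathbb P'(S=s,Y=1)}{q_s},\qquad B_s=\frac{\theta\,\mathbb P'(S=s,Y=0)}{1-q_s}.$$
For any event $E$ determined by a signal,
$$\mathbb E'[(Y-\theta)\mathbf 1_E]=\sum_s\Big[A_s\,\mathbb P(E,Y=1\mid S=s)-B_s\,\mathbb P(E,Y=0\mid S=s)\Big].$$
If $E$ has width vector $F$, this is at most $J(F)$. For the event $\{T\le t\}$ of the notch mechanism it equals $J(F(t))$. Lemma 4.1 therefore gives $V_\theta(T)\ge\gamma V_\theta^*$ under $\mathbb P'$.

The map $(Y,T)\mapsto(1-Y,1-T)$ sends the notch mechanism for $(q_s)$ to the one for $(1-q_s)$. This settles $\theta<\pi'$. The reduction in Lemma 2.1 holds under any prior, which completes the proof. ∎

In particular, the guarantee holds for a decision maker with side information $Z$ that is independent of $T$ given $(S,Y)$: apply the theorem to each conditional law $\mathbb P(S,Y\mid Z=z)$ and average. This concerns her utility only. It makes no privacy claim against an observer who holds $Z$.

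### 4.3 Optimality of the constant

**Theorem 4.2.** For every $\varepsilon>0$ and $n\ge3$,
$$\inf_{\mathbb P}\ \alpha(\mathbb P,\varepsilon)=\gamma(\varepsilon),$$
where the infimum is over priors with a binary state and $|\mathcal S|=n$.

The proof is in App. B. Each term of $\gamma$ comes from a prior with three secrets, of which the middle one is rare. For $\lambda/(2\lambda-1)$, one decision maker needs the middle row to be wide where $Y=1$, and another needs it to be narrow there. For $(\lambda+1)/(\lambda+2)$, two extreme decision makers need the middle row to be wide at both ends. This leaves too little of that row to separate the two common secrets for a moderate decision maker.

## 5 Mechanism Design for Real-Valued States

We now let $Y$ take any finite set of real values. Let $R(\varepsilon)$ be the infimum of $\alpha(\mathbb P,\varepsilon)$ over all such priors and all finite secret sets.

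### 5.1 The chain of optimal tests

The tailored values of all threshold decision makers can be encoded in one distribution, which need not be attainable by any private signal. Write $Q_s(z-)$ and $Q_s(z+)$ for one-sided limits.

**Lemma 5.1.** There are $\theta_1>\dots>\theta_N$ and $m_1,\dots,m_N>0$ such that
$$C(\theta)=\sum_i m_i(\theta_i-\theta)^+,\qquad\sum_im_i=1,\qquad\sum_im_i\theta_i=\pi.$$
Let $\mu_i=m_1+\dots+m_i$ and $\mu_0=0$. There is a chain $\mathbf 0=F^0\le F^1\le\dots\le F^N=\mathbf 1$ in $\mathcal F$ with $\sum_sp_sF_s^i=\mu_i$ such that, for $1\le i\le N$,
$$\sum_sp_sF^i_s\big(Q_s(F^i_s-)-\theta_i\big)\ge0,\qquad \sum_sp_s(1-F_s^{i-1})\big(Q_s(F_s^{i-1}+)-\theta_i\big)\le0. \tag{3}$$

The proof is in App. C. The first inequality in (3) says that a column with widths proportional to $F^i$ has posterior mean at least $\theta_i$, provided that it lies anywhere to the left of $F^i$. The next lemma bounds the room that these columns need.

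**Lemma 5.2.** For every $j$, coordinatewise,
$$\sum_{i\le j}\frac{m_i}{\mu_i}F^i\le(1+2\varepsilon)F^j,\qquad\sum_{i>j}\frac{m_i}{1-\mu_{i-1}}(\mathbf 1-F^{i-1})\le(1+2\varepsilon)(\mathbf 1-F^j).$$

*Proof.* Fix $s$ and $j\ge1$, and let $f=F_s^j$. Membership in $\mathcal K$ gives $F_s^i\le\lambda\mu_i$ and $\mu_j\le\lambda f$. Also $F_s^i\le f$ for $i\le j$. Therefore
$$\sum_{i\le j}\frac{m_i}{\mu_i}F_s^i\le\sum_{i\le j}m_i\min\Big(\lambda,\frac f{\mu_i}\Big)\le\int_0^{\lambda f}\min\Big(\lambda,\frac fv\Big)\,dv=f\,(1+2\ln\lambda).$$
The second inequality is the same argument for the chain $\mathbf 1-F^N\le\dots\le\mathbf 1-F^0$. ∎

### 5.2 Mechanism design

Let $r$ be the number of indices $i$ with $\theta_i>\pi$, and set
$$\alpha=\frac1{(1+e^{-\varepsilon})(1+2\varepsilon)},\qquad x^i=\begin{cases}\dfrac{\alpha m_i}{\mu_i}\,F^i,&i\le r,\\[2mm]\dfrac{\alpha m_i}{1-\mu_{i-1}}\,(\mathbf 1-F^{i-1}),&i>r.\end{cases}$$
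In each row $s$, place intervals of lengths $x^1_s,\dots,x_s^r$ consecutively from the left end. Place intervals of lengths $x_s^N,\dots,x_s^{r+1}$ consecutively from the right end. The signal $T$ is the index of the interval containing $U$, or a residual symbol if there is none.

**Theorem 5.1.** For every prior with a finitely supported real state, this mechanism is well defined and $\alpha$-universal. Hence $1/R(\varepsilon)\le(1+e^{-\varepsilon})(1+2\varepsilon)$.

*Proof.* We have $\alpha(1+2\varepsilon)=\lambda\delta<1$. By Lemma 5.2 with $j=r$,
$$\sum_ix^i\le\lambda\delta F^r+\lambda\delta(\mathbf 1-F^r)=\lambda\delta\,\mathbf 1,$$
so the intervals do not overlap. Each $x^i$ lies in $\mathcal K$, and so does their sum. By Lemma 3.1(b), the residual width vector also lies in $\mathcal K$. Thus $T$ is $\varepsilon$-IP.

Output $i$ has probability $\alpha m_i$. If $i\le r$, Lemma 5.2 places its interval in row $s$ inside $[0,F_s^i]$, where $Q_s\ge Q_s(F_s^i-)$ almost everywhere. By (3),
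$$\mathbb E[(Y-\theta_i)\mathbf 1_{T=i}]\ge\sum_sp_sx_s^i\big(Q_s(F_s^i-)-\theta_i\big)\ge0,$$
so $\mathbb E[Y\mid T=i]\ge\theta_i$. If $i>r$, its interval lies inside $[F_s^{i-1},1]$, and the second inequality in (3) gives $\mathbb E[Y\mid T=i]\le\theta_i$.

For $\theta\ge\pi$ it follows that
$$V_\theta(T)\ge\alpha\sum_{i\le r}m_i(\theta_i-\theta)^+=\alpha C(\theta)=\alpha V_\theta^*.$$
For $\theta<\pi$,
$$V_\theta(T)\ge\alpha\sum_{i>r}m_i(\theta-\theta_i)^+=\alpha\big(C(\theta)-(\pi-\theta)\big)=\alpha V_\theta^*.$$
Lemma 2.1 completes the proof. ∎

### 5.3 A matching impossibility result

The loss in Lemma 5.2 arises because the probability of a private event can range over a factor of $\lambda^2$ while its width in one row stays fixed. The next theorem shows that essentially this whole range can be needed.

**Theorem 5.2.** For every $\varepsilon>0$, we have $2R(\varepsilon)\ln\big(e^\varepsilon R(\varepsilon)\big)\le1$. Consequently $1/R(\varepsilon)\ge2\varepsilon-2\ln(2\varepsilon)$ for $\varepsilon\ge1/2$, and
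$$\lim_{\varepsilon\to\infty}2\varepsilon R(\varepsilon)=1.$$

The proof is in App. D. It constructs two groups of decision makers who all draw on the same short segment of one row. The first group needs that row to be wide, and the second needs it to be narrow. For large $\varepsilon$, serving either group at ratio $\alpha$ uses a fraction of about $\alpha\varepsilon$ of the segment.

## 6 Conclusion

With a binary state, a data holder can publish one closed-form $\varepsilon$-IP signal and give every reader more than half of her tailored value. The exact worst-case fraction is $\gamma(\varepsilon)$ for any number of secrets above two. With a finitely supported real state and posterior-mean decisions, the worst-case fraction is still bounded below independently of the numbers of states and secrets, but it decays like $1/(2\varepsilon)$.

These are worst-case statements. A particular prior may admit a better ratio, as binary secrets do, and we do not claim that our mechanisms are Blackwell-undominated. The exact value of $R(\varepsilon)$ at a fixed $\varepsilon$ remains open, as does the sharp constant for a state with exactly $m\ge3$ values.

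# Appendix

## A Proof of Lemma 4.1

Let $\beta(a)=\min\{\lambda a,\ 1-(1-a)/\lambda\}$. The first term is the minimum exactly when $a\le\delta$. If $F\in\mathcal F$ and $a=\min_sF_s$, then $a\le F_s\le\beta(a)$ for all $s$. Hence
$$J(F)\le j(a):=\sum_s\Big[A_s\min(q_s,\beta(a))-B_s(a-q_s)^+\Big].$$
Let $a$ maximize $j$ on $[0,1]$, and let $b=\beta(a)$, so that $a\le b\le\lambda a$. It suffices to find $t$ with $J(F(t))\ge\gamma j(a)$.

In the row-wise estimates below we write $q=q_s$ and $z=\min(q,b)$. We use the identity $1-\rho=\gamma-\gamma/\lambda$ repeatedly.

**Case 1: $a\le\delta$.** Here $b=\lambda a$. Take $t=\gamma a/\rho$, which lies in $[0,1]$ by (1). The lower clipping point in (2) is
$$1-\lambda\rho+\lambda\gamma a=\gamma a+(\lambda-1)\big(\gamma a-(1-\gamma)\big)\le\gamma a,$$
again by (1). So the lower clip is inactive, and
$$F_s(t)=\min\{\gamma a+(1-\rho)q,\ \gamma b\}.$$
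Since $a\ge z/\lambda$ and $q\ge z$, the first term is at least $(\gamma/\lambda+1-\rho)z=\gamma z$. The second term and $q$ are also at least $\gamma z$, so $\min(F_s(t),q)\ge\gamma z$.

Since $\rho\ge\gamma$, we also have $F_s(t)-q\le\gamma a-\rho q\le\gamma(a-q)$. Thus $(F_s(t)-q)^+\le\gamma(a-q)^+$. Summing with weights $A_s$ and $B_s$ gives $J(F(t))\ge\gamma j(a)$.

**Case 2: $a>\delta$.** Here $b=1-(1-a)/\lambda$, and
$$b-a=\frac{(\lambda-1)(1-a)}\lambda\le(\lambda-1)\delta. \tag{4}$$
The left derivative of $j$ at its maximizer is nonnegative, which gives
$$\sum_{s:\,q_s\ge b}A_s\ \ge\ \lambda\sum_{s:\,q_s<a}B_s. \tag{5}$$
Take $t=a$ and set $\sigma=\rho a-\gamma b/\lambda$. Then $\sigma\ge(\rho-\gamma)a\ge0$. We claim that
$$\min(F_s(a),q)\ \ge\ \gamma z+\sigma\,\mathbf 1\{q\ge b\}, \tag{6}$$
$$(F_s(a)-q)^+\ \le\ \gamma(a-q)^++\lambda\sigma\,\mathbf 1\{q<a\}. \tag{7}$$

*Proof of (6).* By (2), $F_s(a)\ge\min\{\rho a+(1-\rho)z,\ \lambda\rho a\}$. The first term equals $\gamma z+\rho a-\gamma z/\lambda$, which is at least $\gamma z+\sigma$. The second equals $\gamma b+\lambda\sigma$, which is also at least $\gamma z+\sigma$. Finally $q\ge\gamma z$ always holds, and when $q\ge b$ we have
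$$q\ge b\ge\rho a+(1-\rho)b=\gamma b+\sigma.$$

*Proof of (7).* By (2), $F_s(a)\le\max\{\rho a+(1-\rho)q,\ 1-\lambda\rho(1-a)\}$. If $q\ge a$, both terms are at most $q$, because $\lambda\rho\ge1$.

Suppose $q<a$. Subtracting $q$ from the first term gives
$$\rho(a-q)\le\gamma(a-q)+(\rho-\gamma)a\le\gamma(a-q)+\lambda\sigma.$$
Subtracting $q$ from the second term gives
$$\gamma(a-q)+\lambda\sigma+\big[\gamma(b-a)-(\lambda-1)(1-\gamma)\big]-(1-\gamma)q.$$
The bracket is nonpositive by (4) and (1). This proves (7).

Combining (5), (6) and (7),
$$J(F(a))\ge\gamma j(a)+\sigma\Big(\sum_{q_s\ge b}A_s-\lambda\sum_{q_s<a}B_s\Big)\ge\gamma j(a).\qquad∎$$

## B Proof of Theorem 4.2

Thm. 4.1 shows that the infimum is at least $\gamma$. For the converse it suffices to treat $n=3$. Indeed, split one secret into several copies with the same $q_s$. A private mechanism for the split prior yields one for the original prior by sampling the copy. A private mechanism for the original prior yields one for the split prior by ignoring the copy. So the attainable laws of $(Y,T)$ are the same.

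Let $\mathcal S=\{0,1,2\}$ and $(q_0,q_1,q_2)=(0,c,1)$, with $0<c\le\lambda\delta$. Let $T$ be $\alpha$-universal with $\alpha>0$.

**Lemma B.1.** Define $x^*$ by $x^*/(1-x^*)=\lambda(p_1+p_2)/p_0$. Then $X\le x^*$ almost surely. The event $E^+=\{X=x^*\}$ has width vector $(h/\lambda,h,h)$ for some $h\ge\alpha c$.

*Proof.* An event of a private signal with width vector $x$ satisfies
$$\mathbb P(E,Y=1)\le p_1x_1+p_2x_2\le\lambda(p_1+p_2)x_0,\qquad\mathbb P(E,Y=0)\ge p_0x_0.$$
So its posterior is at most $x^*$, and equality forces $x_1=x_2=\lambda x_0$.

By Lemma 3.1(b), the test with widths $(c/\lambda,c,c)$ is private. It has posterior $x^*>\pi$ and probability $cm$, where $m=p_0/\lambda+p_1+p_2$. Hence $V_\theta^*\ge cm(x^*-\theta)$ for $\pi\le\theta<x^*$.

As $\theta\uparrow x^*$, dominated convergence gives $V_\theta(T)/(x^*-\theta)\to\mathbb P(E^+)=hm$. Universality now gives $h\ge\alpha c$. ∎

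**The bound $\lambda/(2\lambda-1)$.** Take $c=\delta$ and $p=(\eta^3,\ \eta,\ 1-\eta-\eta^3)$, and let $\theta/(1-\theta)=\eta^{-2}$. The prior odds are of order $\eta^{-1}$ and the odds of $x^*$ are of order $\eta^{-3}$. So $\pi<\theta<x^*$ for small $\eta$.

For this threshold, acting on an event $E$ is worth $1-\theta$ times
$$\mathbb P(E,Y=1)-\eta^{-2}\,\mathbb P(E,Y=0).$$
The test with widths $(\delta,\delta,\lambda\delta)$ shows that $V_\theta^*/(1-\theta)\ge\lambda\delta-O(\eta)$.

Let $x$ be the width vector of $E=\{X>\theta\}$, which contains $E^+$. Privacy on $E\setminus E^+$ gives $x_2-h\le\lambda(x_1-h)$. Also $\mathbb P(E,Y=1)\le\eta+x_2$ and $\mathbb P(E,Y=0)\ge\eta(x_1-\delta)^+$. For $\eta\le1/\lambda$ we obtain
$$\frac{V_\theta(T)}{1-\theta}\le\eta+\lambda x_1-(\lambda-1)h-\eta^{-1}(x_1-\delta)^+\le\eta+\lambda\delta-(\lambda-1)\alpha\delta.$$
Hence $\alpha\lambda\le\lambda-(\lambda-1)\alpha+O(\eta)$. Letting $\eta\to0$ bounds the infimum by $\lambda/(2\lambda-1)$.

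**The bound $(\lambda+1)/(\lambda+2)$.** Take $c=1/2$ and $p=\big(\tfrac{1-\eta}2,\ \eta,\ \tfrac{1-\eta}2\big)$, so that $\pi=1/2$. Let $f_0,f_1,f_2$ be the conditional densities of $T$ with respect to a common measure. Let $d$ be the total variation distance between $f_0$ and $f_2$.

Then $4V_{1/2}(T)\le d+\eta$. The test with widths $(\delta,1/2,\lambda\delta)$ gives $4V^*_{1/2}\ge(\lambda-1)\delta$. Therefore
$$d\ge\alpha(\lambda-1)\delta-\eta.$$

Let $g=\max(f_0,f_2)$, so that $\int g=1+d$. Privacy gives $f_1\ge g/\lambda$ almost everywhere.

On $E^+$, the densities $f_1$ and $f_2$ are at most $\lambda f_0$ and have the same integral as $\lambda f_0$. So $f_1=f_2=g$ almost everywhere on $E^+$, and $\int_{E^+}g\ge\alpha/2$. Exchanging $Y$ with $1-Y$ and secret $0$ with secret $2$ gives an event $E^-$ on which $f_1=g$ and $\int_{E^-}g\ge\alpha/2$. The two events are disjoint, since $X>1/2$ on $E^+$ and $X<1/2$ on $E^-$. Thus
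$$1=\int f_1\ge\frac{1+d}\lambda+\Big(1-\frac1\lambda\Big)\alpha.$$
Substituting the bound on $d$ gives $\alpha(1+\delta)\le1+\eta/(\lambda-1)$. Letting $\eta\to0$ bounds the infimum by $1/(1+\delta)=(\lambda+1)/(\lambda+2)$. ∎

## C Proof of Lemma 5.1

Each $Q_s$ is a step function. So $\mathcal F$ splits into finitely many polytopes on each of which $W_\theta$ is affine in $F$, and this subdivision does not depend on $\theta$. Hence $C$ is a maximum of finitely many affine functions of $\theta$. It equals $0$ for large $\theta$ and $\pi-\theta$ for very negative $\theta$. This gives the stated formula for $C$, with slope $-\mu_i$ on $(\theta_{i+1},\theta_i)$, where $\theta_0=\infty$ and $\theta_{N+1}=-\infty$.

Put $F^0=\mathbf 0$ and $F^N=\mathbf 1$. For $0<i<N$, let $F^i$ maximize $W_\xi$ at some $\xi\in(\theta_{i+1},\theta_i)$. The affine function $\theta\mapsto W_\theta(F^i)$ lies below $C$ and touches it inside an interval where $C$ is affine. It therefore equals $C$ on that closed interval. Comparing slopes gives $\sum_sp_sF_s^i=\mu_i$. In particular, both $F^{i-1}$ and $F^i$ maximize $W_{\theta_i}$ for $1\le i\le N$.

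Monotonicity follows from the lattice argument of Topkis (1978). Let $F$ be optimal at $\xi$ and $G$ at $\xi'<\xi$. By Lemma 3.1(a), $F\wedge G$ and $F\vee G$ are feasible, so
$$0\ \ge\ \big[W_{\xi'}(F\vee G)-W_{\xi'}(G)\big]-\big[W_\xi(F)-W_\xi(F\wedge G)\big]=(\xi-\xi')\sum_sp_s(F_s-G_s)^+.$$
Thus $F\le G$.

Finally, $\mathcal F$ is convex and contains $\mathbf 0$ and $\mathbf 1$. So $(1-h)F^i$ and $F^{i-1}+h(\mathbf 1-F^{i-1})$ are feasible for $h\in[0,1]$. Along each path, the right derivative of $W_{\theta_i}$ at $h=0$ is nonpositive. These two conditions are (3). ∎

## D Proof of Theorem 5.2

The first inequality is trivial if $\lambda R(\varepsilon)\le1$. Otherwise fix $\alpha$ with $1/\lambda<\alpha<R(\varepsilon)$, so that every prior has an $\alpha$-universal signal. We will show that $2\alpha\ln(\alpha\lambda)\le1$.

**The prior.** Fix an integer $k\ge2$ and a large number $M$. Constants in $O(\cdot)$ depend only on $k$ and $\lambda$. Put $L_j=M^{2j}$ and $\Delta=L_{k+1}$. There are $n=k+2$ equally likely secrets, with the following rows.

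| Secret | Value of $Y$ along the row |
|---|---|
| $i\in\{1,\dots,k\}$ | $0$ on $(0,\delta/\lambda]$; $\ -L_i$ on $(\delta/\lambda,\delta]$; $\ -L_{k+1+i}$ on $(\delta,1]$ |
| $\mathsf g$ | $+\Delta$ on $(0,\delta]$; $\ -L_{2k+2}$ on $(\delta,1]$ |
| $\mathsf b$ | $-\lambda\Delta$ on $(0,1]$ |

Call each listed piece a *segment*. The width of an event $E$ in a segment of row $s$ is the probability, given $S=s$, that $E$ occurs and $Y$ takes the value of that segment.

Let $E$ be an event of a private signal. Write $x_s(E)$ for its widths and $y(E)$ for its width in the positive segment. Then $y(E)\le x_{\mathsf g}(E)\le\lambda x_{\mathsf b}(E)$, and
$$-n\,\mathbb E[Y\mathbf 1_E]=\Delta\big(\lambda x_{\mathsf b}(E)-y(E)\big)+\sum|\text{value}|\cdot\text{width}, \tag{8}$$
where the sum runs over the negative segments outside row $\mathsf b$. Every term is nonnegative. Hence $X\le0$ for every private signal, and $\pi\le-(1-\delta)L_{2k+2}/n$.

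**The decision makers.** For $1\le j\le2k+1$ let $\tau_j=-ML_j$. These thresholds exceed $\pi$ when $M$ is large. For $1\le l\le k$, consider two tests.

- The first has width $\delta$ in rows $1,\dots,l,\mathsf g$ and width $\delta/\lambda$ elsewhere. Its probability is at least $l\delta/n$, and (8) is $O(L_l)$.
- The second has width $\lambda\delta$ in rows $1,\dots,l$ and width $\delta$ elsewhere. Its probability is at least $l\lambda\delta/n$, and (8) is $O(L_{k+1+l})$.

Both are private by Lemma 3.1(b). With $j=l$ for the first test and $j=k+1+l$ for the second, we get
$$V^*_{\tau_j}\ge ML_j\big(\mathbb P(\text{test})-O(1/M)\big).$$

Let $T$ be $\alpha$-universal, and let $E_j=\{X>\tau_j\}$. These events increase with $j$. Since $X\le0$, we have $V_{\tau_j}(T)\le ML_j\,\mathbb P(E_j)$. Therefore
$$n\,\mathbb P(E_l)\ge\alpha l\delta-O(1/M),\qquad n\,\mathbb P(E_{k+1+l})\ge\alpha l\lambda\delta-O(1/M). \tag{9}$$

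On the other hand, $-\mathbb E[Y\mathbf 1_{E_j}]\le ML_j$. By (8), this has two consequences.

1. In any segment outside row $\mathsf b$ whose value is at most $-L_{j+1}$, the event $E_j$ has width $O(1/M)$.
2. We have $\lambda x_{\mathsf b}(E_k)-y(E_k)=O(1/M)$. The set function $\lambda x_{\mathsf b}-y$ is nonnegative and additive. So every event $D\subseteq E_k$ determined by $T$ satisfies $x_s(D)\le\lambda x_{\mathsf b}(D)\le x_{\mathsf g}(D)+O(1/M)$ for all $s$.

**The use of row $\mathsf g$.** Let $D_1,\dots,D_k,D_1',\dots,D_k'$ be the successive differences of the chain
$$\emptyset\subseteq E_1\subseteq\dots\subseteq E_k\subseteq E_{k+2}\subseteq\dots\subseteq E_{2k+1}.$$
Put $h_i=x_{\mathsf g}(D_i)$ and $h_i'=x_{\mathsf g}(D_i')$. Consequence 1, with $j=2k+1$, gives
$$\sum_{i=1}^k(h_i+h_i')\le\delta+O(1/M). \tag{10}$$

In $D_i$, each of the $i+2$ rows $1,\dots,i,\mathsf g,\mathsf b$ has width at most $h_i+O(1/M)$, by consequence 2. By consequence 1, the other rows contribute only through their zero segments, up to $O(1/M)$. The zero segments have total length $k\delta/\lambda$. Hence
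$$n\,\mathbb P(E_l)\le\sum_{i\le l}(i+2)h_i+\frac{k\delta}\lambda+O(1/M).$$

Next consider $E_{k+1+l}$. Rows $\mathsf g$ and $\mathsf b$ contribute at most $2$ to $n\,\mathbb P(E_{k+1+l})$. The first two segments of rows $1,\dots,k$ contribute at most $k\delta$. By consequence 1, the third segments have width $O(1/M)$ in $E_k$, and those of rows $i+1,\dots,k$ have width $O(1/M)$ in $D_i'$. By privacy, each of the rows $1,\dots,i$ has width at most $\lambda h_i'$ in $D_i'$. Hence
$$n\,\mathbb P(E_{k+1+l})\le\lambda\sum_{i\le l}i\,h_i'+k\delta+2+O(1/M).$$

Choose $M$, depending on $k$, so large that the accumulated $O(1/M)$ errors are at most $1/k$. Combining the last two bounds with (9), both
$$H_l=\sum_{i\le l}(i+2)h_i\qquad\text{and}\qquad H_l'=\sum_{i\le l}(i+2)h_i'$$
are at least $\big(\delta(\alpha l-k/\lambda)-3\big)^+$ for every $l\le k$.

**Passing to the limit.** Summation by parts gives
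$$\sum_{i=1}^kh_i=\frac{H_k}{k+3}+\sum_{l=1}^k\frac{H_l}{(l+2)(l+3)},$$
and likewise for $h'$. Insert the lower bound on $H_l$ and let $k\to\infty$. The resulting bound converges to
$$\delta\left[\alpha-\frac1\lambda+\int_{1/(\alpha\lambda)}^1\frac{\alpha v-1/\lambda}{v^2}\,dv\right]=\delta\,\alpha\ln(\alpha\lambda).$$
Both sums in (10) obey this bound, so $2\alpha\ln(\alpha\lambda)\le1$. Letting $\alpha\uparrow R(\varepsilon)$ proves the first claim.

With $P=1/R(\varepsilon)$, the first claim reads $P\ge2\varepsilon-2\ln P$. If $P\le2\varepsilon$, this gives $P\ge2\varepsilon-2\ln(2\varepsilon)$. If $P>2\varepsilon$, the same inequality holds whenever $\varepsilon\ge1/2$. Together with Thm. 5.1, we obtain $2\varepsilon R(\varepsilon)\to1$. ∎
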